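\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hx}{\hat{x}}

\title{Learning Any One Hidden Layer ReLU Network\\ With a Nearly Optimal Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Klivans and Meka showed that an arbitrary one hidden layer ReLU network can be learned from black-box queries in polynomial time, to square loss $\epsilon$ under the Gaussian measure. We ask how many queries this takes. For $k$ neurons in dimension $d$, with weights of norm at most $R$ and arbitrary biases, we give an efficient algorithm that makes $O(kd+k^2(R^2/\epsilon)^{1/3})$ queries, outputs $k+2$ neurons, and needs only logarithmically many bits of precision. When $\epsilon\le R^2/\poly(k)$, we reduce the count to $O(kd+k^{2/3+\gamma}(R^2/\epsilon)^{1/3})$ for any fixed $\gamma>0$. In this range both terms are necessary: the second up to the factor $k^\gamma$, even with exact answers, and the first up to a factor $\log d$ at the precision we use. The main tool is a dimension-free uncertainty principle for finite ReLU networks.
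\end{abstract}

\section{Introduction}

A one hidden layer ReLU network is a function
\begin{equation}\label{eq:F}
F(x)=\sum_{i=1}^k s_i\,\sigma(\ip{w_i,x}-b_i),\qquad w_i\in\R^d,\quad s_i\in\{\pm1\},\quad b_i\in\R,
\end{equation}
where $\sigma(t)=\max(t,0)$. A learner may evaluate $F$ at points of its choice, and must output a network that is close to $F$ in square loss on Gaussian inputs. This is a basic formalization of model extraction. Chen, Klivans and Meka \cite{CKM21} solved it for worst-case networks with $\poly(d,k,R,\max_i|b_i|,1/\epsilon)$ queries and time, where $R$ bounds the norms $\norm{w_i}$.

Queries are the resource that the owner of a model can count and limit, so the polynomial matters. About $kd$ queries are known to suffice for networks in general position \cite{MSDH19,DG23}. We show that an arbitrary network costs only an additive term more, that this term does not depend on the dimension, and we nearly determine it.

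Call an oracle \emph{$\xi$-accurate} if its answer at $x$ is within $\xi R(1+\norm{x})$ of $F(x)$. The errors may be adversarial. The exact oracle of \cite{CKM21} is $\xi$-accurate for every $\xi$. Logarithms are natural.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Fix $\gamma\in(0,1)$. Let $F$ be any network \eqref{eq:F} with $\norm{w_i}\le R$, and let $0<\epsilon\le R^2$ and $0<\delta<1/2$. Given a $\xi$-accurate oracle for $F$, where $\xi=1/\poly_\gamma(k,d,R^2/\epsilon)$, a randomized polynomial-time algorithm outputs with probability at least $1-\delta$ a one hidden layer network $F'$ with at most $k+2$ neurons and $\E_{x\sim\calN(0,\Id)}[(F(x)-F'(x))^2]\le\epsilon$. It makes $O_\gamma(Q\log(1/\delta))$ queries, where
\begin{enumerate}
\item[(a)] $Q=kd+k^2(R^2/\epsilon)^{1/3}$ in general;
\item[(b)] $Q=kd+k^{2/3+\gamma}(R^2/\epsilon)^{1/3}$ if $\epsilon\le R^2(2k)^{-C}$.
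\end{enumerate}
For $\delta=1/10$ it uses $O_\gamma(dQ)$ operations on real numbers.
\end{theorem}

No bound on the biases is needed. The next theorem holds regardless of running time and of the form of the output.

\begin{theorem}\label{thm:lower}
Let $k\ge3$ and $\epsilon\le R^2(2k)^{-C}$. Suppose an algorithm achieves square loss $\epsilon$ with probability $2/3$ on every network \eqref{eq:F} with $\norm{w_i},|b_i|\le R$. Then it needs
\begin{enumerate}
\item[(a)] $\Omega\big(d+k^{2/3}(R^2/\epsilon)^{1/3}\big)$ queries to an exact oracle;
\item[(b)] $\Omega\big(kd\log(R^2/\epsilon)/\log(k/\xi)\big)$ queries to a $\xi$-accurate oracle, for $0<\xi\le1$.
\end{enumerate}
\end{theorem}

So for every fixed $k\ge3$ and small $\epsilon$, the query complexity in the model of \cite{CKM21} is $\Theta(d+(R^2/\epsilon)^{1/3})$. At the precision of Theorem~\ref{thm:main}, the bound in Theorem~\ref{thm:lower}(b) is always $\Omega(kd/\log 2d)$, and it is $\Omega(kd)$ when $d\le\poly(R^2/\epsilon)$.

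\subsection{Our Approach}

Take $R=1$. We homogenize $F$ and restrict it to a random circle. Every neuron changes sign on this circle, whatever its bias, and the gradient jumps there. We cut the circle into cells of length $h$. A constant number of queries, in a random direction, tells us whether the jumps in a cell sum to zero. If they do not, we bisect the cell. Full gradients, which cost $O(d)$ queries each, are computed only at the end, on $O(k)$ tiny arcs.

A cell whose jumps cancel is discarded. The cancellation means that its neurons nearly sum to zero except where their signs disagree. Hence a discarded neuron at distance $\rho$ from the others in its cell costs only $O(\rho^{3/2})$ in $L_2$. These distances add up to $O(k^2h)$, and Theorem~\ref{thm:main}(a) follows.

The factor $k^2$ comes from pairs of distant neurons that land in one cell by accident. For part (b) we use a coarser grid, add random local tests, and refine only where something is detected. What remains undetected consists of bundles of nearby neurons, each vanishing outside a set of small measure $p$. We must show that such a bundle has norm at most about $kp^{3/2}$. Lipschitz continuity is not enough for this: in the plane, a cone of slope $k$ over a disc of area $p$ has norm of order $kp$.

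Theorem~\ref{thm:up} gives the required bound. To prove it, we view the bundle as a signed measure on hyperplanes and show that this measure nearly annihilates Lipschitz test functions. A test function is approximated by local averages along a random circle. Accidental collisions leave a remainder that is smaller but rougher, and we repeat the argument on the remainder at a finer scale. With $q$ rounds, a loss of $\poly(k)$ becomes $k^{O(1/q)}$ times logarithms.

\subsection{Comparison to Previous Approaches}

The closest work is \cite{CKM21}. Its algorithm computes a full gradient at every point of a fine grid on a random line, and then runs a regression over differences of these gradients. The exponents were not optimized there. With $R=1$ and the parameters of the arXiv version, it makes at least of order $d^2k^5\epsilon^{-9/4}$ queries. We take from that paper the plan of scanning a random restriction and replacing each cluster of similar neurons by its total gradient jump. We also take the following example, which it uses to show that polynomial dependence on $1/\epsilon$ is unavoidable.

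\begin{example}\label{ex:tent}
The network $\sigma(\frac{x_1-a}{2})-\sigma(x_1-a-\rho)+\sigma(\frac{x_1-a-2\rho}{2})$ is a tent supported on $a<x_1<a+2\rho$. If this interval lies in $[0,1]$, the sum of $\lfloor k/3\rfloor$ copies has $L_2$ norm $\Theta(k\rho^{3/2})$.
\end{example}

Our results say that this is essentially the best way to hide a network from queries.

Milli, Schmidt, Dragan and Hardt \cite{MSDH19} recover a network with linearly independent weights from $O(kd\log k)$ queries. Daniely and Granot \cite{DG23} use $O(kd+k\log(1/\mu))$ queries for networks in general position with margin $\mu$. Both find critical points by bisection, as does the attack of \cite{CJM20}, and we reuse this step. Absorbing the unknown orientations of the neurons into an affine term is also done in \cite{DG23}. These guarantees give exact recovery, but they exclude cancellations such as Example~\ref{ex:tent}.

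Later work has mostly widened the model. Diakonikolas et al.\ \cite{DKKTZ24} learn ReLU networks agnostically from queries in time $\poly(d)2^{\poly(k/\epsilon)}$. Liu \cite{Liu25} learns sums of Lipschitz ridge functions with separated directions from polynomially many slightly noisy queries. Diakonikolas, Kane and Ma \cite{DKM26} obtain nearly optimal query bounds for agnostically learning a single ReLU. We know of no earlier nearly tight bound for worst-case networks.

In Section~\ref{sec:support}, the estimate for the expected inverse distance between two projected points is the one behind Kaufman's proof of the projection theorem \cite{Kau68}. The usual comparison between the transport distance of $k$-atomic measures and that of their projections loses a factor $\poly(k)$; see for instance \cite{DWYZ23}. The iteration in Lemma~\ref{lem:transport} is what avoids such a loss here.

\paragraph{Limitations and Societal Impact}
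The constant $C$ is large, and we have not optimized it. For $\epsilon>R^2(2k)^{-C}$ we do not determine the dependence on $k$. For exact answers we do not know whether the term $kd$ is needed: one real number can encode the signs of many neurons, so counting parameters does not prove it. Cheaper extraction is a risk for deployed models, although our guarantees concern shallow networks that may be queried at arbitrary inputs. The lower bounds indicate what a query limit can protect.

\section{Preliminaries}

\paragraph{Notation}
After scaling $F$, we assume $R=1$ and $\epsilon\le1$. Let $n=d+1$, let $\hx=(x,1)\in\R^n$, and let $e$ be the last standard basis vector of $\R^n$. The variable $x$ has law $\calN(0,\Id_d)$, and for a function $f$ of $x$ we write $\norm{f}=\E[f(x)^2]^{1/2}$. Thus $\norm{\ip{a,\hx}}=\norm{a}$. For $u\in\R^n$, let $\alpha(u)$ be the norm of its first $d$ coordinates. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_q$ hides one that depends on $q$.

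\subsection{Networks, Circles, and Critical Points}

For $w_i\ne0$, let $u_i$ be the unit vector in the direction $(w_i,-b_i)$, and let $a_i=\frac{s_i}{2}(w_i,-b_i)$. Then
\begin{equation}\label{eq:weights}
a_i=c_iu_i\quad\text{with}\quad |c_i|\,\alpha(u_i)\le 1/2 .
\end{equation}
Since $\sigma(t)=(|t|+t)/2$, we have $F(x)=\ip{a_0,\hx}+\sum_{i\ge1}c_i|\ip{u_i,\hx}|$ for some $a_0\in\R^n$. Terms with $w_i=0$ are constants and go into $a_0$. Put $u_0=e$ and
\[
V(Z)=\sum_{i\ge0}a_i\sgn\ip{u_i,Z},\qquad\text{so that}\qquad F(x)=\ip{V(\hx),\hx}.
\]
From now on a \emph{neuron} is one of the at most $k+1$ pairs $(a_i,u_i)$. Replacing it by $(-a_i,-u_i)$ changes neither $V$ nor $c_i$.

\begin{definition}
For $X,Y\in\R^n$, the \emph{circle} through them is $X_t=X\cos t+Y\sin t$. It is a \emph{Gaussian circle} if $X,Y$ are independent samples from $\calN(0,\Id_n)$. Put $\zeta(u)=\ip{u,Y}-\mathrm{i}\ip{u,X}\in\mathbb{C}$ and $t(u)=\arg\zeta(u)$. Then $\ip{u,X_t}=|\zeta(u)|\sin(t-t(u))$. We call $t(u)$ and $t(-u)=t(u)+\pi$ the \emph{critical points} of $u$.
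\end{definition}

Distances $|t(u)-t(v)|$ are taken modulo $2\pi$. Let $J=[t,t']$ be an arc of length less than $\pi$ whose endpoints are not critical. The \emph{neurons of $J$} are those with a critical point in $J$, oriented so that $t(u_i)\in J$. Let $V_J$ and $F_J$ be their contributions to $V$ and $F$, and let $a_J$ be the sum of their vectors $a_i$. Then
\begin{equation}\label{eq:jump}
a_J=\tfrac12\big(V(X_{t'})-V(X_t)\big).
\end{equation}
Shifting $J$ by $\pi$ negates $a_J$ and preserves $V_J$ and $F_J$. So we partition the circle modulo $\pi$, and every such partition into arcs gives $F=\sum_JF_J$.

\subsection{Concentration and Anti-Concentration}

Call a Gaussian vector $Z\in\R^n$, not necessarily centered, \emph{isotropic} if $\E[ZZ^\top]=\Id$. Both $\calN(0,\Id_n)$ and $\hx$ are isotropic. In the next two lemmas $Z$ is an isotropic Gaussian, $u,v,y$ are unit vectors, $q\ge0$, and $\alpha^2$ is the variance of $\ip{u,Z}$. For $Z=\hx$ we have $\alpha=\alpha(u)$.

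\begin{lemma}[Slabs]\label{lem:slab}
For $s,s'>0$:
\begin{enumerate}
\item[(a)] $\E\big[\exp(\ip{y,Z}^2/4)\,\one\{|\ip{u,Z}|\le s\}\big]\lesssim_q s(\alpha+s)^q$. In particular, $\Pr[|\ip{u,Z}|\le s]\lesssim s$.
\item[(b)] If $\norm{u\pm v}\ge\rho>0$, then $\Pr[|\ip{u,Z}|\le s,\ |\ip{v,Z}|\le s']\lesssim ss'/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\ip{u,Z}=\beta+\alpha g$ and $\ip{y,Z}=\beta'+\lambda g+\lambda'g'$ with $g,g'$ independent standard normals. By isotropy, $\alpha^2+\beta^2=1$ and $\ip{y,Z}^2\le1+g^2+g'^2$. So the expectation is $\lesssim\int_{|\beta+\alpha g|\le s}\exp(-g^2/4)\,dg$. This is $O(1)$, which suffices if $s\ge1/2$. If $s<1/2$, the domain is empty for $\alpha=0$ and otherwise has length $2s/\alpha$. When $\alpha<1/2$ we also have $|g|\ge1/(3\alpha)$ on it. The integral is therefore $\lesssim_q s\alpha^q$.

(b) In a suitable orthonormal basis, the projection of $Z$ to the span of $u,v$ has independent coordinates $\calN(\beta,1-\beta^2)$ and $\calN(0,1)$ for some $\beta$. As in (a), it has density $O(1)$ on the disc of radius $1/2$. Let $\theta=\angle(u,v)$, so $\sin\theta\ge\rho/\sqrt2$. The event is a parallelogram of area $4ss'/\sin\theta$ inside the disc of radius $(s+s')/\sin\theta$. If this radius is at most $1/2$, we are done. Otherwise (a) gives the bound $O(\min(s,s'))\lesssim ss'/\sin\theta$.
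\end{proof}

Say that $Z$ \emph{splits} $u$ and $v$ if $\sgn\ip{u,Z}\ne\sgn\ip{v,Z}$. In that case $|\ip{u,Z}|\le|\ip{u-v,Z}|$.

\begin{lemma}[Splitting]\label{lem:split}
If $\rho=\norm{u-v}$, then $\E\big[|\ip{y,Z}|^q\,\one\{Z\text{ splits }u,v\}\big]\lesssim_q\rho(\alpha+\rho)^q$.
\end{lemma}

\begin{proof}
Let $M=\max(|\ip{y,Z}|,|\ip{u-v,Z}|/\rho)$. If $Z$ splits $u,v$ and $j-1\le M<j$, then $|\ip{u,Z}|\le j\rho$. Apply Lemma~\ref{lem:slab}(a) with $y$ and with $(u-v)/\rho$. This event contributes $\lesssim_q j^q\exp(-(j-1)^2/4)\cdot j\rho(\alpha+j\rho)^q$. Now sum over $j\ge1$.
\end{proof}

\begin{lemma}[Critical points]\label{lem:crit}
For unit vectors $u,v$ and a Gaussian circle,
\[
|t(u)-t(v)|\le\pi\,\frac{|\zeta(u-v)|}{|\zeta(u)|}
\qquad\text{and}\qquad
\Pr[|t(u)-t(v)|\le s]\lesssim\frac{s}{\norm{u-v}} .
\]
\end{lemma}

\begin{proof}
The first claim is the inequality $|\arg z|\le\pi|z-1|$ for $z=\zeta(v)/\zeta(u)$. For the second, let $\theta=\angle(u,v)\ge\norm{u-v}$. We may assume $s\le\theta/10$. Rotate $\mathbb{C}$ so that $\zeta(u)=r>0$. Then $\zeta(v)=r\cos\theta+g\sin\theta$, where the real and imaginary parts $g_1,g_2$ of $g$ are standard normals, independent of each other and of $r$. Suppose $|\arg\zeta(v)|\le s$. If $\theta>\pi/2$, this forces $|\arg g|\le s$, which has probability $s/\pi$. If $\theta\le\pi/2$, it forces $|g_2|\sin\theta\le s(r+|g_1|+|g_2|)$. Hence $|g_2|\le2s(r+|g_1|)/\theta$, which has probability $O(s/\theta)$.
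\end{proof}

\section{ReLU Networks with Small Support}\label{sec:support}

This section bounds the norm of a group of nearby neurons that cancel. Throughout, $\kappa>0$ is a sufficiently small absolute constant.

\subsection{A Stability Bound}

The factor $\alpha(u)$ in the next lemma offsets the size of $c_i$ in \eqref{eq:weights}. This is why large biases cost nothing.

\begin{lemma}\label{lem:stable}
Let $u,v$ be unit vectors with $\rho=\norm{u-v}\le1$ and $\alpha(v)\le\alpha(u)$. Then
\[
\big\lVert\ip{u,\hx}\,(\sgn\ip{u,\hx}-\sgn\ip{v,\hx})\big\rVert\lesssim\alpha(u)\,\rho^{3/2}.
\]
\end{lemma}

\begin{proof}
First, $\rho\le3\alpha(u)$. This is clear if $\alpha(u)\ge1/2$. Otherwise the last coordinates of $u$ and $v$ exceed $\sqrt3/2$ in absolute value, and they have the same sign because $\rho\le1$. So $u$ and $v$ are both within $\sqrt2\,\alpha(u)$ of the same vector $\pm e$.

The function in the lemma vanishes unless $\hx$ splits $u,v$, and then it is at most $2|\ip{u-v,\hx}|$ in absolute value. By Lemma~\ref{lem:split} with $q=2$, its squared norm is $\lesssim\rho^3(\alpha(u)+\rho)^2$.
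\end{proof}

\subsection{Small Support Forces Local Cancellation}

The goal of this subsection is the following. If a sum of sign functions is nearly zero outside a set of measure $p$, then its positive and negative weights cancel at distances of about $p$ on average.

\begin{lemma}\label{lem:transport}
Let $u_1,\dots,u_k$ be unit vectors with $\rho_{ij}=\norm{u_i-u_j}\le D\le\kappa/k$. Let $\sum_i|c_i|\le L$ and $g(Z)=\sum_ic_i\sgn\ip{u_i,Z}$. Suppose $\Pr_{Z\sim\calN(0,\Id)}[|g(Z)|>\tau]\le p$, where $0<p\le D$. Then for every integer $q\ge1$ and every $\phi\in[-1,1]^k$ with $|\phi_i-\phi_j|\le\rho_{ij}$,
\[
\Big|\sum_ic_i\phi_i\Big|\lesssim_q\log^{2q}(2k)\,\big(Lp\,(D/p)^{1/q}+\tau\big).
\]
\end{lemma}

After merging equal vectors and dropping zero weights, we may assume that the $u_i$ are distinct and that $m_i=|c_i|>0$. All the signs agree with probability $1-O(kD)>p$, so
\begin{equation}\label{eq:total}
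\Big|\sum_ic_i\Big|\le\tau .
\end{equation}
We measure the roughness of $\phi\in\R^k$ by the seminorm
\[
[\phi]=\max_i\sum_{j\ne i}\frac{m_j|\phi_i-\phi_j|}{\rho_{ij}} .
\]
One round of the iteration makes $\phi$ smaller while increasing $[\phi]$ by only a polylogarithmic factor.

\begin{lemma}\label{lem:round}
In the setting of Lemma~\ref{lem:transport} there is $1\le\Lambda\lesssim\log^2(2k)$ with the following property. For every $\phi\in\R^k$ and $\Delta>0$ there is $\phi'\in\R^k$ such that
\[
\norm{\phi'}_\infty\le\frac{\Lambda[\phi]}{\Delta},\qquad
[\phi']\le\Lambda[\phi],\qquad
\Big|\sum_ic_i(\phi_i-\phi'_i)\Big|\lesssim\norm{\phi}_\infty(\Delta p+k\tau).
\]
\end{lemma}

\begin{proof}
Draw a Gaussian circle, and put $t_{ij}=|t(u_i)-t(u_j)|$. For a suitable $\lambda=O(\sqrt{\log2k})$, the following hold together with probability at least $1/2$:
\begin{enumerate}
\item[(i)] $\rho_{ij}/k^2\lesssim t_{ij}\le\lambda\rho_{ij}$ for all $i,j$;
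\item[(ii)] the set of $t\in[0,2\pi)$ with $|g(X_t)|>\tau$ has length at most $100p$.
\end{enumerate}
The lower bound in (i) is a union bound over Lemma~\ref{lem:crit}. For the upper bound, with probability $0.9$ we have $|\zeta(u_1)|\ge1/5$ and $|\zeta(u_i-u_j)|\lesssim\sqrt{\log2k}\,\rho_{ij}$ for all $i,j$. Then every $|\zeta(u_i)|$ is at least $1/10$, and Lemma~\ref{lem:crit} applies. Item (ii) is Markov's inequality, as each $X_t$ is a standard Gaussian.

All expectations below are conditioned on (i) and (ii). Summing Lemma~\ref{lem:crit} over the $O(\log2k)$ dyadic scales allowed by (i) gives
\begin{equation}\label{eq:inverse}
\E[1/t_{ij}]\lesssim\log(2k)/\rho_{ij}\qquad(i\ne j).
\end{equation}

\emph{Averaging along the circle.} Define $r_i>0$ and $\bar r_i>0$ by
\[
\sum_j\frac{m_j}{r_i+t_{ij}}=\Delta,\qquad\sum_j\frac{m_j}{\bar r_i+\lambda\rho_{ij}}=\Delta .
\]
The sums include $j=i$, so each decreases from $\infty$ to $0$ and the solutions are unique. The number $\bar r_i$ is not random. By monotonicity, $r_i\ge\bar r_i$. Also $|r_i-r_l|\le t_{il}$, since $r_l>r_i+t_{il}$ would give $r_l+t_{lj}>r_i+t_{ij}$ for all $j$. Put
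\[
A_{ij}=\frac{m_j}{\Delta(r_i+t_{ij})},\qquad
\psi_i=\sum_jA_{ij}\phi_j,\qquad
\omega_i=\sum_jA_{ij}|\phi_j-\phi_i|,\qquad
\phi'=\phi-\E[\psi].
\]
The rows of $A$ sum to one, so $|\phi_i-\psi_i|\le\omega_i$. By \eqref{eq:inverse},
\begin{equation}\label{eq:omega}
\E[\omega_i]\lesssim\log(2k)\,[\phi]/\Delta ,
\end{equation}
which proves the first claim.

\emph{Roughness of the remainder.} The numbers $r_i+t_{ij}$ and $r_l+t_{lj}$ differ by at most $2t_{il}$. Hence $|A_{ij}-A_{lj}|\le2A_{lj}t_{il}/r_i$. As $\psi_i-\psi_l=\sum_j(A_{ij}-A_{lj})(\phi_j-\phi_l)$, we get
\begin{equation}\label{eq:lip}
|\psi_i-\psi_l|\le2\omega_l\,t_{il}/r_i .
\end{equation}
Use \eqref{eq:lip} when $t_{il}\le r_i$, and $|\psi_i-\psi_l|\le|\phi_i-\phi_l|+\omega_i+\omega_l$ otherwise. In both cases
\[
|\psi_i-\psi_l|\le|\phi_i-\phi_l|+4(\omega_i+\omega_l)\frac{t_{il}}{r_i+t_{il}}
\le|\phi_i-\phi_l|+4(\omega_i+\omega_l)\frac{\lambda\rho_{il}}{\bar r_i+\lambda\rho_{il}} .
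\]
Take expectations, multiply by $m_l/\rho_{il}$, and sum over $l\ne i$. The definition of $\bar r_i$ gives $[\E\psi]\le[\phi]+8\lambda\Delta\max_l\E[\omega_l]$. With \eqref{eq:omega}, this proves the second claim.

\emph{Cost of the round.} By (i), the points $t(u_i)$ lie in an arc of length at most $1$. On this arc $g(X_t)$ is a step function with jump $2c_i$ at $t(u_i)$. Sort the points, and cut the list at each gap on which $|g|\le\tau$. By \eqref{eq:total}, $|g|\le\tau$ also just before the first point and just after the last. So each resulting run $I$ has $|\sum_{l\in I}c_l|\le\tau$. By (ii), the lengths $\ell_I$ spanned by the runs sum to at most $100p$.

From \eqref{eq:lip}, $\omega_l\le2\norm{\phi}_\infty$ and $\norm{\psi}_\infty\le\norm{\phi}_\infty$, we have $|\psi_i-\psi_l|\le8\norm{\phi}_\infty t_{il}/(r_i+t_{il})$. Fix any $i\in I$. Then
\[
\Big|\sum_{l\in I}c_l\psi_l\Big|\le\tau|\psi_i|+\sum_{l\in I}m_l|\psi_l-\psi_i|
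\le\norm{\phi}_\infty\Big(\tau+8\ell_I\sum_l\frac{m_l}{r_i+t_{il}}\Big)
=\norm{\phi}_\infty(\tau+8\Delta\ell_I).
\]
Summing over the at most $k$ runs and taking expectations proves the third claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Put $\phi^{0}_i=\phi_i-\phi_1$. By \eqref{eq:total}, this changes the sum by at most $\tau$. We have $\norm{\phi^0}_\infty\le D$ and $[\phi^0]\le L$. Let $M=(D/p)^{1/q}$. For $j=1,\dots,q$, obtain $\phi^j$ from $\phi^{j-1}$ by Lemma~\ref{lem:round} with $\Delta=LM^j/D$. By induction,
\[
[\phi^j]\le\Lambda^jL,\qquad\norm{\phi^j}_\infty\le\Lambda^jDM^{-j}.
\]
Round $j$ therefore changes the sum by $O(\Lambda^{j-1}(LMp+kD\tau))$, and $kD\le1$. The final sum satisfies $|\sum_ic_i\phi_i^q|\le L\Lambda^qDM^{-q}=\Lambda^qLp$.
\end{proof}

\subsection{Putting Everything Together}

We can now prove the uncertainty principle. We will use it with $D/p=\poly(k)$ and negligible $\tau$. In that case it matches Example~\ref{ex:tent} up to an arbitrarily small power of $k$.

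\begin{theorem}\label{thm:up}
Let $u_1,\dots,u_k$ be unit vectors at pairwise distance at most $D\le\kappa/k$, with $\alpha(u_i)\ge D$ and $|c_i|\alpha(u_i)\le1$. Put
\[
G(x)=\sum_ic_i|\ip{u_i,\hx}|,\qquad V_G(Z)=\sum_ic_iu_i\sgn\ip{u_i,Z}.
\]
Let $0<p\le D$, and suppose $\Pr[\norm{V_G(Z)}>\tau]\le p$ both for $Z\sim\calN(0,\Id_n)$ and for $Z=\hx$. Then for every integer $q\ge1$,
\[
\norm{G}\lesssim_q\log^{2q}(2k)\,\Big(k\,p^{3/2}\,(kD/p)^{2/q}+\tau\sqrt n\Big).
\]
\end{theorem}

\begin{proof}
Let $\alpha=\alpha(u_1)$. Then $D\le\alpha$ and $\alpha(u_i)\ge\max(D,\alpha-D)\ge\alpha/2$, so $\sum_i|c_i|\le2k/\alpha$. Let $E=\{x:\norm{V_G(\hx)}>\tau\}$. Off $E$ we have $|G(x)|\le\tau\norm{\hx}$, which contributes at most $\tau\sqrt n$ to the norm. It remains to bound $\norm{G\one_E}$.

As in \eqref{eq:total}, $\norm{\sum_ic_iu_i}\le\tau$. So for $x\in E$, the point $\hx$ splits $u_1$ and some $u_i$. For any unit vector $y$, H\"older's inequality and Lemma~\ref{lem:split} give
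\[
\E[\ip{y,\hx}^2\one_E]\le p^{1-1/q}\,\E[\ip{y,\hx}^{2q}\one_E]^{1/q}\lesssim_q p^{1-1/q}(kD\alpha^{2q})^{1/q}=:M^2 .
\]
Here $M=\alpha\sqrt p\,(kD/p)^{1/2q}\le1$.

Put $\tilde c_i=c_i\ip{u_i,u_1}$ and $\tilde u_i=u_i/\ip{u_i,u_1}$. Then $\norm{\tilde u_i}\le2$ and $\norm{\tilde u_i-\tilde u_j}\lesssim\norm{u_i-u_j}$. Define $\phi_i=\E\big[G\one_E\,|\ip{\tilde u_i,\hx}|\big]$, so that $\norm{G\one_E}^2=\sum_i\tilde c_i\phi_i$. By Cauchy--Schwarz,
\[
|\phi_i|\lesssim_qM\norm{G\one_E},\qquad|\phi_i-\phi_j|\lesssim_qM\norm{G\one_E}\,\norm{u_i-u_j}.
\]
Since $\sum_i\tilde c_i\sgn\ip{u_i,Z}=\ip{V_G(Z),u_1}$, Lemma~\ref{lem:transport} applies to the weights $\tilde c_i$ with $L=2k/\alpha$. After rescaling $\phi$, it gives
\[
\norm{G\one_E}^2\lesssim_qM\norm{G\one_E}\,\log^{2q}(2k)\Big(\frac{kp}{\alpha}(D/p)^{1/q}+\tau\Big).
\]
Dividing by $\norm{G\one_E}$ and substituting $M$ completes the proof.
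\end{proof}

\section{Algorithm for Learning from Queries}

Section~\ref{sec:main-circle} lists the properties of the circle along which we search, and Section~\ref{sec:oracle} shows how to measure jumps. Section~\ref{sec:search} reconstructs the part of $F$ that belongs to a given region of the circle, which proves Theorem~\ref{thm:main}(a). Section~\ref{sec:tests} finds a small region that suffices, which proves part (b).

Let $K$ be the least power of two above $C_0k$, for a large absolute constant $C_0$, and let $P=Kd/\epsilon$. We use a threshold $\tau=P^{-C_1}$, a resolution $\eta\approx P^{-C_2}$ and an oracle accuracy $\xi=P^{-C_3}$. The constants $C_1,C_2,C_3$ are chosen in this order, each sufficiently large. All grid lengths, including $\eta$, are rounded down to the form $\pi2^{-j}$, and all grids start at $0$. Almost surely no grid point is critical. We first aim for success probability $0.9$. A run is stopped if it exceeds its query bound.

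\subsection{Critical Points on a Gaussian Circle}\label{sec:main-circle}

The algorithm draws a Gaussian circle $X_t$, called the \emph{main circle}, and an independent $z\sim\calN(0,\Id_n)$. From now on $\zeta$ and $t(\cdot)$ refer to the main circle. Let $U$ be the list of all vectors $\pm u_i$, including $\pm e$.

\begin{lemma}\label{lem:good}
Fix grid lengths $h_0$ and $W$. With probability at least $0.99$, all of the following hold.
\begin{enumerate}
\item[(G1)] For all $u,v\in U$, $\norm{u-v}/K^2\le|t(u)-t(v)|\le K\norm{u-v}$ and $|\zeta(u)|\ge1/K$.
\item[(G2)] $\sum_{u,v\in U}\norm{u-v}\,\one\{|t(u)-t(v)|\le3h_0\}\le K^2h_0$.
\item[(G3)] $\norm{a_J}\le K^2|\ip{a_J,z}|$ for every arc $J$.
\item[(G4)] $\norm{X},\norm{Y}\lesssim\sqrt n$.
\item[(G5)] Every critical point is at distance at least $W/K$ from all multiples of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound on $|t(u)-t(v)|$ fails for some pair with probability $O(k^2/K^2)$, by Lemma~\ref{lem:crit}. Except with probability $O(k/K)+O(k^2)\exp(-\Omega(K))$, we have $|\zeta(u)|\ge K^{-1/2}$ and $\pi|\zeta(u-v)|\le K^{1/2}\norm{u-v}$ for all $u,v\in U$. With Lemma~\ref{lem:crit}, this gives the rest of (G1). By the same lemma, the sum in (G2) has mean $O(k^2h_0)$, so (G2) follows from Markov's inequality, as does (G4). Given the circle, $a_J$ takes $O(k^2)$ values, and (G3) fails for each with probability $O(1/K^2)$. Each $t(u)$ is uniform, so (G5) fails with probability $O(k/K)$.
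\end{proof}

Since $\alpha(u)\ge\min\norm{u\pm e}/\sqrt2$, property (G1) also shows that for $u\in U$,
\begin{equation}\label{eq:alpha}
|t(u)-t(\pm e)|\ge s\ \text{ for both signs}\quad\Longrightarrow\quad\alpha(u)\ge s/(2K).
\end{equation}

\subsection{Gradient Oracles}\label{sec:oracle}

Besides the main circle and $z$, the algorithm will draw $\poly(P)$ further circles and Gaussian directions, independently of the oracle's answers. Let $\mathcal{X}$ consist of all the directions and of the points with $t\in\eta\mathbb{Z}$ on all the circles. Given the coin flips in Algorithm~\ref{alg:mark}, each member of $\mathcal{X}$ is an isotropic Gaussian.

\begin{lemma}\label{lem:probe}
With probability at least $0.99$ the following holds. Let $J$ be an arc of one of the circles with endpoints in $\eta\mathbb{Z}$, and let $y$ be a standard basis vector or a member of $\mathcal{X}$. Then four queries determine $\ip{a_J,y}$ to within $\eta$.
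\end{lemma}

\begin{proof}
The function $\Phi(Z)=\ip{V(Z),Z}$ satisfies $\Phi(\lambda Z)=|\lambda|\Phi(Z)$ and $\Phi(\hx)=F(x)$. So for $Z_n\ne0$, one query at $(Z_1,\dots,Z_d)/Z_n$ gives $\Phi(Z)$ to within $2\xi\norm{Z}$.

Let $T=|\mathcal{X}|=\poly(P)$. By Lemma~\ref{lem:slab}(a) and Markov's inequality, with probability $0.99$ every $Z\in\mathcal{X}$ has $\norm{Z}\lesssim\sqrt{nT}$ and $|\ip{u,Z}|\gtrsim1/(kT)$ for all $u\in U$. For a known step $\nu=1/\poly(k,n,T)$, no neuron then changes sign between $Z$ and $Z+\nu y$. Hence $(\Phi(Z+\nu y)-\Phi(Z))/\nu=\ip{V(Z),y}$. We compute this with error $O(\xi\sqrt{nT}/\nu)\le\eta$, and apply \eqref{eq:jump}.
\end{proof}

We call this \emph{measuring} $\ip{a_J,y}$. Measuring all $n$ coordinates gives a vector $\tilde a_J$ with $\norm{\tilde a_J-a_J}\le\eta\sqrt n$.

\subsection{Circle Search and Reconstruction}\label{sec:search}

\begin{alg}[\textsc{Bisect}$(J,y)$]
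Measure $\ip{a_J,y}$. If the result is at most $\tau$ in absolute value, \emph{discard} $J$. Otherwise, \emph{return} $J$ if it has length $\eta$, and recurse on its two halves if it is longer.
\end{alg}

Suppose the event of Lemma~\ref{lem:probe} holds, and run \textsc{Bisect} on a family of arcs of one circle that are disjoint modulo $\pi$. It partitions them into discarded arcs, with $|\ip{a_J,y}|\le2\tau$, and returned arcs, with $|\ip{a_J,y}|\ge\tau/2$. At most $k+1$ of these parts contain a critical point. An arc without one has $a_J=0$ and is discarded at once. So the cost is $O(1)$ queries per initial arc, plus $O(k\log P)$ in total if any critical point is present.

Let $h_0\le1/K^2$ be a grid length with $h_0\ge1/\poly(P)$, and cut the main circle into \emph{fine cells} of length $h_0$. Let $J_0$ be the union of the fine cell containing $t(e)$ and its two neighbors. The algorithm knows $t(e)$.

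\begin{alg}[\textsc{Reconstruct}$(\mathcal{A})$]
The input is a set $\mathcal{A}$ of fine cells, modulo $\pi$, that covers $J_0$.
\begin{enumerate}
\item Run \textsc{Bisect}$(J,z)$ on each cell $J\in\mathcal{A}$ outside $J_0$.
\item For each returned arc $J=[t,t+\eta]$, measure $\tilde a_J$ and set $s_J=\sgn\ip{\tilde a_J,X_{t+\pi/2}}$.
\item Measure $\tilde a_{J_0}$, and output $F'(x)=\ip{\tilde a_{J_0},\hx}+\sum_{J\text{ returned}}s_J|\ip{\tilde a_J,\hx}|$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:reconstruct}
On the events of Lemmas~\ref{lem:good} and~\ref{lem:probe}, for every $\mathcal{A}$, \textsc{Reconstruct} makes $O(|\mathcal{A}|+k\log P+kd)$ queries. Its output is a ReLU network with at most $k+2$ neurons, and
\[
\Big\lVert F'-\sum_{J\in\mathcal{A}}F_J\Big\rVert\le O\big((K^2h_0)^{3/2}\big)+\sqrt\epsilon/4 .
\]
\end{lemma}

\begin{proof}
Neuron $0$ belongs to $J_0$, so at most $k$ arcs are returned. This gives the query bound. The size bound follows from $|t|=2\sigma(t)-t$, since an affine function is a difference of two ReLUs.

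\emph{Discarded arcs and $J_0$.} Let $J$ be one of these arcs, with at least one neuron. Let $v$ be the unit vector of a neuron of $J$ with the least $\alpha(v)$. For $J_0$ this is $v=e$. Then
\[
F_J(x)-\ip{a_J,\hx}\sgn\ip{v,\hx}=\sum_{i\ge1:\ t(u_i)\in J}c_i\ip{u_i,\hx}\,(\sgn\ip{u_i,\hx}-\sgn\ip{v,\hx}).
\]
Let $\rho_i=\norm{u_i-v}$. By (G2), the $\rho_i$ from all these arcs sum to at most $K^2h_0\le1$. By Lemma~\ref{lem:stable} and \eqref{eq:weights}, the right-hand sides have total norm $\lesssim\sum_i\rho_i^{3/2}\le(K^2h_0)^{3/2}$. For a discarded arc, the term $\ip{a_J,\hx}\sgn\ip{v,\hx}$ has norm at most $2K^2\tau$ by (G3). For $J_0$ it equals $\ip{a_{J_0},\hx}$, which $F'$ reproduces up to $\eta\sqrt n$.

\emph{Returned arcs.} Let $J=[t,t+\eta]$ be returned, let $v$ be the unit vector of one of its neurons, and let $\beta$ be the sum of its $c_i$. Its neurons satisfy $\norm{u_i-v}\le K^2\eta$ by (G1), and $|c_i|\le K/h_0$ by \eqref{eq:weights} and \eqref{eq:alpha}. With $\eta'=K^4\eta/h_0+\eta\sqrt n$, we get
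\[
\big\lVert F_J-\beta|\ip{v,\hx}|\big\rVert\le\eta',\qquad\norm{\tilde a_J-\beta v}\le\eta'.
\]
Also $\ip{v,X_{t+\pi/2}}=|\zeta(v)|\cos(t-t(v))\ge1/(2K)$. By (G4), $s_J=\sgn\beta$ unless $|\beta|\lesssim K\sqrt n\,\eta'$. In either case $\big\lVert F_J-s_J|\ip{\tilde a_J,\hx}|\big\rVert\lesssim K\sqrt n\,\eta'$.

There are $O(k)$ error terms involving $\tau$ or $\eta$. For large $C_1,C_2$ they sum to at most $\sqrt\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $\delta=1/10$]
Take $h_0$ to be a small constant times $\epsilon^{1/3}/K^2$, and let $\mathcal{A}$ contain all fine cells. (Property (G5) is not needed here.) Lemma~\ref{lem:reconstruct} gives $\norm{F'-F}\le\sqrt\epsilon$. The number of queries is $O(k^2\epsilon^{-1/3}+k\log P+kd)$, and the middle term is dominated by the other two.
\end{proof}

\subsection{Finding Where to Search}\label{sec:tests}

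Now assume $\epsilon\le K^{-200}$, which holds in part (b) if $C$ is large. For a small constant $\kappa_\gamma>0$, set
\[
h\approx\kappa_\gamma\,\epsilon^{1/3}k^{-2/3-\gamma/2},\qquad h_0=h/K^2,\qquad\ell=K^9h,\qquad W=K^{17}h,\qquad D=K^{19}h .
\]
Then $D\le\kappa/k$. Cut the main circle, modulo $\pi$, into \emph{blocks} of length $W$, and the blocks into \emph{coarse cells} of length $h$. Let $\mathcal{D}$ be the law of a vector drawn from $\calN(0,\Id_n)$ or as $\hx$, according to a fair coin.

\begin{alg}[\textsc{MarkBlocks}]\label{alg:mark}\leavevmode
\begin{enumerate}
\item Mark every block within distance $K^4W$ of $t(\pm e)$. Measure $\ip{a_I,z}$ for each coarse cell $I$, and mark its block if the result exceeds $\tau$ in absolute value.
\item Run the following \emph{test} $N=\lceil2\log(100k)/h\rceil$ times. Draw independent $Z\sim\mathcal{D}$ and $Y',z'\sim\calN(0,\Id_n)$. Run \textsc{Bisect}$([0,\ell],z')$ on the circle $Z_t=Z\cos t+Y'\sin t$. For each returned arc $J$, measure $\zeta(a_J)=\ip{a_J,Y}-\mathrm{i}\ip{a_J,X}$, and mark the block that contains its argument modulo $\pi$.
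\end{enumerate}
\end{alg}

The point of the last step is that the jump across a tiny arc is nearly parallel to the normal of a neuron. It therefore tells us where that neuron meets the main circle.

Call a block $B$ \emph{silent} if it is farther than $K^4W$ from $t(\pm e)$ and all its coarse cells have $\norm{a_I}\le2K^2\tau$. This depends only on the main circle. By (G3), Step 1 marks every block that is not silent. By (G1) and \eqref{eq:alpha}, the neurons of a silent block satisfy
\begin{equation}\label{eq:silent}
\norm{u_i-u_j}\le D\qquad\text{and}\qquad\alpha(u_i)\ge D .
\end{equation}
Let $E_B=\{Z:\norm{V_B(Z)}>2K^3\tau\}$.

\begin{lemma}\label{lem:detect}
Fix a main circle satisfying (G1), (G4) and (G5), and a silent block $B$ with $\mathcal{D}(E_B)\ge h$. With probability at least $h/2$, the draw $(Z,Y',z')$ is such that the test marks $B$ whenever its measurements are accurate to within $\eta$.
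\end{lemma}

\begin{proof}
Let $S$ be the set of points $Z$ with $|\ip{u,Z}|\le K^3h$ for some neuron $u$ of $B$. We first show that each of five bad events has probability $O(h/K)$. Given the coin, every $Z_t$ is an isotropic Gaussian.

(1) \emph{For $t=0$ or $t=\ell$, $\norm{V_B(Z_t)}>K^3\tau$ and $Z_t\notin S$.} Choose a representative neuron in each nonempty coarse cell. If $Z_t$ splits no neuron from its representative, then $V_B(Z_t)=\sum_I\pm a_I$ has norm at most $2kK^2\tau\le K^3\tau$. So $Z_t$ splits one of at most $k$ pairs $u,v$, and $\rho=\norm{u-v}\le K^2h$ by (G1). As $Z_t\notin S$, we have $|\ip{u-v,Z_t}|/\rho\ge K$. By Lemma~\ref{lem:split} with $q=4$, the total probability is $\lesssim k\cdot K^2h/K^4$.

(2) \emph{$Z\in S$ and $Z_\ell\in S$.} We have $\Pr[Z\in S]\lesssim kK^3h$. Given $Z$, each $\ip{u,Z_\ell}$ is normal with standard deviation $\sin\ell$. So the probability is $\lesssim(kK^3h)^2/\ell$.

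(3) \emph{$Z\in S$, and a neuron $v$ outside $B$ changes sign on $[0,\ell]$.} The sign change forces $|\ip{v,Z}|\le|\ip{v,Y'}|\tan\ell$. For each neuron $u$ of $B$, (G5) and (G1) give $\norm{u\pm v}\ge W/K^2=K^{15}h$. Condition on $Y'$ and apply Lemma~\ref{lem:slab}(b) to each pair. The probability is $\lesssim k^2\cdot K^3h\cdot\ell/(K^{15}h)$.

(4) \emph{One of $Z,Y',z'$ has norm above $M=\sqrt{Kn/h}$.} This follows from Markov's inequality.

(5) \emph{Event (4) fails, and two neurons $u,v$ of $B$ with $\norm{u-v}>\sqrt\eta$ change sign on the same grid arc of length $\eta$ in $[0,\ell]$.} At the left end $t$ of that arc, $|\ip{u,Z_t}|$ and $|\ip{v,Z_t}|$ are at most $2M\eta$. Also $\norm{u+v}\ge1$ by \eqref{eq:silent}. By Lemma~\ref{lem:slab}(b) and a union bound, the probability is $\lesssim k^2M^2\sqrt\eta\le h/K$.

Suppose $Z\in E_B$ and (1)--(3) fail. Then $Z\in S$, so $Z_\ell\notin S$, so $\norm{V_B(Z_\ell)}\le K^3\tau$. Only neurons of $B$ change sign on $[0,\ell]$, and therefore $\norm{a_{[0,\ell]}}\ge K^3\tau/2$. With probability at least $0.6$ over $z'$,
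\[
|\ip{a_{[0,\ell]},z'}|\ge K^3\tau/4>2(k+1)\tau .
\]
All of this happens, and (4) and (5) fail, with probability at least $0.6h-O(h/K)\ge h/2$.

In that case \textsc{Bisect} returns some arc $J$, because the discarded arcs account for at most $2(k+1)\tau$. Let $u$ be a neuron of $B$ that changes sign on $J$. The neurons of $B$ have $|c_i|\le1/h$ by \eqref{eq:silent}. As (5) fails, $\norm{a_J-\beta u}\le k\sqrt\eta/h$ for some real $\beta$. As $\norm{a_J}\ge\tau/(2M)$, we get $|\beta|\ge\tau/(4M)$. Thus $|\beta\zeta(u)|\ge\tau/(4MK)$, while the measured value of $\zeta(a_J)$ is within $O(k\sqrt{n\eta}/h)$ of $\beta\zeta(u)$. For large $C_2$, its argument is closer than $W/K$ to $t(u)$ modulo $\pi$. By (G5), the test marks $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for $\delta=1/10$]
Run \textsc{MarkBlocks}, and then run \textsc{Reconstruct} on the fine cells of the marked blocks.

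\emph{Accuracy.} At most $k$ silent blocks contain a neuron. By Lemma~\ref{lem:detect} and the choice of $N$, all those with $\mathcal{D}(E_B)\ge h$ are marked, apart from a failure probability of $0.01$ and the failure of Lemma~\ref{lem:good} or~\ref{lem:probe}. An unmarked block $B$ is then silent, and $E_B$ has probability at most $2h$ under both components of $\mathcal{D}$. By \eqref{eq:silent}, Theorem~\ref{thm:up} applies to $F_B$ with $p=2h$, threshold $2K^3\tau$, and the number of neurons of $B$ in place of $k$. Summing over blocks,
\[
\sum_{B\text{ unmarked}}\norm{F_B}\lesssim_q\log^{2q}(2k)\,\big(kh^{3/2}K^{40/q}+K^4\tau\sqrt n\big).
\]
Take $q=\lceil80/\gamma\rceil$. Since $kh^{3/2}\le\kappa_\gamma^{3/2}k^{-3\gamma/4}\sqrt\epsilon$, the sum is at most $\sqrt\epsilon/2$ for small $\kappa_\gamma$ and large $C_1$. By Lemma~\ref{lem:reconstruct}, the error on the marked blocks is $O(h^{3/2})+\sqrt\epsilon/4\le\sqrt\epsilon/2$.

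\emph{Queries.} A given neuron changes sign on the arc of a given test with probability $O(\ell)$, by Lemma~\ref{lem:slab}(a). So the expected number of tests whose arc contains a critical point is $O(Nk\ell)=O(K^{11})$. With probability $0.99$ there are at most $K^{12}$. Each of them costs $O(k\log P)$ queries and marks at most $k+1$ blocks. Every other test costs $O(1)$ and marks nothing. Hence at most $K^{14}$ blocks are marked, and they contain at most $K^{33}$ fine cells. The total is
\[
O\big(1/h+N+K^{33}\log P+kd\big).
\]
The first two terms are $O_\gamma(k^{2/3+\gamma}\epsilon^{-1/3})$. Since $K^{33}\le\epsilon^{-1/6}$, the third is at most $\epsilon^{-1/3}+\log^2P\lesssim\epsilon^{-1/3}+d$.
\end{proof}

In both parts the algorithm spends $O(d)$ operations per query.

For general $\delta$ we use the standard majority argument. Make $O(\log(1/\delta))$ independent runs with target loss $\epsilon/100$. With probability $1-\delta/2$, most of them succeed. The weight vectors of a successful output have norms summing to $O(k)$, so we delete outputs that violate this bound. The difference $f$ of two remaining outputs is $O(k)$-Lipschitz, so $\E[f^4]^{1/4}\lesssim\norm{f}+k$ by Gaussian concentration. A median of means over $\poly(k,1/\epsilon,\log(1/\delta))$ Gaussian points therefore distinguishes $\norm{f}\le\sqrt\epsilon/5$ from $\norm{f}\ge\sqrt\epsilon/2$ for all pairs, with failure probability $\delta/2$ and no queries. Return an output that is found close to more than half of the runs. It is within $\sqrt\epsilon/2$ of a successful output, and hence within $\sqrt\epsilon$ of $F$. This completes the proof of Theorem~\ref{thm:main}.

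\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $R=1$. In each case we draw $F$ at random, so we may fix the coins of the algorithm. Let $Q$ be its number of queries.

\emph{The term $k^{2/3}\epsilon^{-1/3}$.} Let $\rho$ be a large constant times $(\epsilon/k^2)^{1/3}$. Example~\ref{ex:tent} gives $m=\lfloor1/(2\rho)\rfloor$ networks with disjoint supports and pairwise distances above $2\sqrt\epsilon$. Choose one uniformly. If every answer is zero, the algorithm queries the supports of at most $Q$ of them. On all the others it gives the same output, which is correct for at most one. Hence $Q+1\ge2m/3$.

\emph{The term $d$.} Let $F(x)=\sigma(\ip{w,x})-\sigma(-\ip{w,x})=\ip{w,x}$ with $w\sim\calN(0,\Id/(100d))$. Then $\norm{w}\le1$ with probability at least $0.99$. Suppose $Q\le d/2$. Given the answers, the component of $w$ orthogonal to the queries is still Gaussian with variance $1/(100d)$ in each of at least $d/2$ directions. The vectors $w$ for which the output is correct lie in a ball of radius $2\sqrt\epsilon$. For small $\epsilon$ this ball has conditional probability at most $1/2$, a contradiction. This proves (a).

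\emph{The term $kd$.} For $\theta=(\theta_1,\dots,\theta_k)\in\R^{kd}$ with $\norm{\theta}\le\epsilon^{1/3}$, let
\[
F_\theta(x)=\frac12\sum_{i=1}^k\sigma\big(x_1-1-\tfrac ik+\ip{\theta_i,x}\big),\qquad
T_\theta(x)=\frac12\sum_{i=1}^k\ip{\theta_i,x}\,\one\{x_1>1+\tfrac ik\}.
\]
The $i$-th term of $F_\theta-F_0-T_\theta$ is at most $|\ip{\theta_i,x}|$ in absolute value. It vanishes unless $\hx$ splits the old and new unit normals, which are $O(\norm{\theta_i})$ apart. By Lemma~\ref{lem:split},
\[
\norm{F_\theta-F_0-T_\theta}\lesssim\sum_i\norm{\theta_i}^{3/2}\le k\sqrt\epsilon .
\]
On the slab $1+j/k<x_1<1+(j+1)/k$ we have $2T_\theta(x)=\ip{\theta_1+\dots+\theta_j,x}$. This slab has measure $\Omega(1/k)$. On it, $x_1\ge1$ and the other coordinates are independent standard normals. So for every $\theta\in\R^{kd}$,
\[
\norm{T_\theta}^2\gtrsim\frac1k\sum_{j=1}^k\norm{\theta_1+\dots+\theta_j}^2\ge\frac{\norm{\theta}^2}{4k}.
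\]
Since $T_\theta$ is linear in $\theta$, we get $\norm{F_\theta-F_{\theta'}}>2\sqrt\epsilon$ whenever $\norm{\theta-\theta'}\ge\rho$, where $\rho$ is a large constant times $k^{3/2}\sqrt\epsilon$. By a volume argument there is a $\rho$-separated set of at least $(\epsilon^{1/3}/\rho)^{kd}\ge\epsilon^{-kd/12}$ parameters. Choose $\theta$ uniformly from it.

Let the oracle round $F_\theta(x)$ to a multiple of $\xi(1+\norm{x})$. As $|F_\theta(x)|\le k(1+\norm{x})$, each query has $O(k/\xi)$ possible answers. Each sequence of answers leads to an output that is correct for at most one $\theta$. Therefore $O(k/\xi)^Q\ge\frac23\epsilon^{-kd/12}$, which proves (b).
\end{proof}

\end{document}
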